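\documentclass[reqno,12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opn}[2]{\Vert #1\Vert_{#2\to #2}}
\DeclareMathOperator{\sgn}{sgn}

\allowdisplaybreaks

\begin{document}

\title[]{Almost sure growth of the $L^p$ norms of random singular integrals defined by wavelet kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the norm on $L^p(\mathbb{R})$ of the operator with kernel $\sum_I g_I(\omega)\psi_I(x)\psi_I(y)$, where $I$ runs over the first $n$ generations of dyadic subintervals of $[0,1)$, the $g_I$ are independent standard Gaussian variables, and $\psi$ is the Haar wavelet or a smooth localized wavelet. If $p^*=\max\{p,p'\}=o(n)$, the norm is almost surely asymptotic to $\kappa_p\sqrt{2n\log 2}$, for a variational constant $\kappa_p$ of order $\sqrt{p^*}$. For the Haar wavelet there is a transition: $\kappa_p=1$ if and only if $p^*\leq p_c$, where $4\leq p_c<5$. For the same wavelet the norm is asymptotic to $\frac23\sqrt{p^*n}$ when $1\ll p^*\ll n$.
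\end{abstract}
\maketitle

\section{Introduction}

For $j\in\mathbb{Z}$ let $\D^j$ consist of the intervals $I^j_k=[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb{Z}$, and let $\D=\bigcup_j\D^j$. Let $\psi_I(x)=2^{j/2}\psi(2^jx-k)$, $I=I^j_k$, be a real orthonormal wavelet basis of $L^2(\mathbb{R})$. Throughout the paper $\psi$ is either the Haar wavelet or a \emph{smooth} wavelet, by which we mean that $\psi\in C^1$ and
\begin{equation*}
|\psi(x)|+|\psi'(x)|\leq C(1+|x|)^{-1-\varepsilon}
\end{equation*}
for some $0<\varepsilon\leq1$. A \emph{symbol} is a finitely supported real sequence $t=(t_I)_{I\in\D}$. We write $|t|_r$ for its $\ell^r$ norm, and
\begin{equation*}
T_tf=\sum_{I\in\D}t_I\ip{f}{\psi_I}\psi_I .
\end{equation*}
With $p^*=\max\{p,p'\}$, the Calder\'on--Zygmund theory gives
\begin{equation}\label{eq:CZ}
|t|_\infty\leq\opn{T_t}{p}\leq Cp^*|t|_\infty,\qquad 1<p<\infty.
\end{equation}
For the Haar wavelet the best factor on the right is $p^*-1$, by a theorem of Burkholder \cite{Bur84}.

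Aimar and G\'omez \cite{AG21} replaced the $t_I$ by unbounded random variables $a_I(\omega)$. For independent and uniformly subgaussian coefficients with $\sum_I\E|a_I|<\infty$, they proved that the resulting operator maps $L^p(\mathbb{R})$ into $L^p(L^2(\Omega,d\Prob);dx)$, and they obtained concentration inequalities for the kernel and for the image of a given function. In those results $f$ is chosen before $\omega$. For fixed $\omega$, as they point out, the operator need not be bounded even on $L^2$. We ask how fast its norm grows as scales are added, and how this growth depends on $p$.

Let $\Tn=\{I\in\D: I\subset[0,1),\ |I|>2^{-n}\}$, let the $g_I$ be independent standard Gaussian variables, and put
\begin{equation*}
G_nf=\sum_{I\in\Tn}g_I(\omega)\ip{f}{\psi_I}\psi_I .
\end{equation*}
Then $\opn{G_n}{2}=\max_{\Tn}|g_I|\sim\sqrt{2n\log2}$, and \eqref{eq:CZ} determines $\opn{G_n}{p}$ up to a factor of order $p^*$. One might expect the upper bound to be the correct one. It is so for the Haar wavelet with random signs as coefficients, where every finite pattern of signs occurs and the norms tend to $p^*-1$. For Gaussian coefficients the answer is governed instead by
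\begin{equation}\label{eq:kappa}
\kappa_p=\sup_{|t|_2\leq1}\opn{T_t}{p}
=\sup_{\|f\|_p=\|h\|_{p'}=1}\Bigl(\sum_{I\in\D}\ip{f}{\psi_I}^2\ip{h}{\psi_I}^2\Bigr)^{1/2}.
\end{equation}

Our first result, Theorem~\ref{thm:main}, is that almost surely
\begin{equation}\label{eq:law}
\opn{G_n}{p}\sim\kappa_p\sqrt{2n\log2},\qquad n\to\infty.
\end{equation}
This holds for each fixed $1<p<\infty$, and also when $p$ varies with $n$ and $p^*=o(n)$. For all $n$ and all $1\leq p\leq\infty$, the expected norm is comparable to $\sqrt{n\min\{n,p^*\}}$, with constants that depend only on $\psi$. Second, we prove that $\kappa_p$ is comparable to $\sqrt{p^*}$, and we identify the limit of $\kappa_p/\sqrt p$ as $p\to\infty$. Third, we show that the Haar wavelet differs from all smooth ones. For a smooth wavelet $\kappa_p>1$ whenever $p\neq2$. For the Haar wavelet there is an exponent $p_c\in[4,5)$ such that, for fixed $p$, the $L^p$ and $L^2$ norms of $G_n$ are asymptotically equal exactly when $p^*\leq p_c$. In the range $1\ll p^*\ll n$ the Haar case of \eqref{eq:law} reads $\opn{G_n}{p}\sim\frac23\sqrt{p^*n}$.

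We also show that the upper bound in \eqref{eq:law} holds, with the same constant, for independent subgaussian coefficients with variance factor one and bounded means. For fixed $p$ we find the analogue of \eqref{eq:law} for identically distributed coefficients with tails $\exp(-y^\alpha(1+o(1)))$. We do not determine the exact value of $p_c$, and when $p^*$ is of order $n$ or larger we obtain only the order of growth.

We know of no earlier bound for $\opn{G_n}{p}$, with fixed $p\neq2$ in $(1,\infty)$, that improves on \eqref{eq:CZ}. For the Haar wavelet and $p=1,\infty$, the order $n$ can also be derived from the description of the Haar multipliers of $L^1$ by Semenov and Uksusov \cite{SU12}. Esser, Jaffard and Vedel \cite{EJV23} study the effect of unbounded random multipliers on the regularity of a given function. The estimates for Gaussian matrices on $\ell^p$ spaces in \cite{LvHY18}, \cite{LS25} and \cite{PT26} concern independent entries and hold up to constant factors, while the values of the kernel of $G_n$ are strongly dependent.

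Two ideas behind our proof come from elsewhere. That a norm can be produced by one rare local configuration, which solves a variational problem, is familiar from the Anderson model \cite{GM98}. The reduction to test functions of essentially one size is the argument of the Marcinkiewicz theorem, as it is used in the study of extremizers; see \cite{Chr11}. The main step here is a deterministic inequality that localizes the $L^p$ norm of $T_t$ to $O(p)$ consecutive scales with leading constant one.

Section~\ref{sec:tools} contains the tools, and Section~\ref{sec:local} the localization inequality. We study $\kappa_p$ in Section~\ref{sec:kappa} and prove \eqref{eq:law} in Section~\ref{sec:growth}. The Haar wavelet is treated in Section~\ref{sec:Haar}, and other distributions of the coefficients in Section~\ref{sec:conc}.

\section{Gaussian concentration and the basic wavelet estimates}\label{sec:tools}

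Unless otherwise indicated, $C$ and $c$ are positive constants that depend only on $\psi$. A random variable $X$ belongs to $\mathscr{G}(\nu)$ if $\E e^{\lambda(X-\E X)}\leq e^{\lambda^2\nu/2}$ for all real $\lambda$. The Cram\'er--Chernoff bound then gives $\Prob\{\pm(X-\E X)>u\}\leq e^{-u^2/(2\nu)}$ for $u>0$. We take the following from \cite[Theorem~5.5 and Section~2.5]{BLM13}.

\begin{proposition}\label{prop:gauss}
Let $F_1,\dots,F_N$ be $\ell$-Lipschitz functions of a standard Gaussian vector. Then each $F_k$ belongs to $\mathscr{G}(\ell^2)$, and
\begin{equation*}
\E\max_kF_k\leq\max_k\E F_k+\ell\sqrt{2\log N}.
\end{equation*}
\end{proposition}

In the other direction, the maximum of $N$ independent standard Gaussian variables has mean at least $\sqrt{2\log N}-C$. We also use the contraction principle: if the $\epsilon_I$ are independent random signs, the expected value of a seminorm of $(\epsilon_It_I)$ is nondecreasing in each $|t_I|$.

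Since $T_t$ is selfadjoint, $\opn{T_t}{p}=\opn{T_t}{p'}$. This norm is the same for real and complex scalars. By the Riesz--Thorin theorem its logarithm is convex in $1/p$, so that it is a nondecreasing function of $p^*$. We shall therefore take $p\geq2$ in the proofs.

Put $\phi(x)=(1+|x|)^{-1-\varepsilon}$, with $\varepsilon=1$ for the Haar wavelet. Let $\Phi_j(x)=2^j\phi(2^jx)$, and $\phi_I(x)=\phi(2^jx-k)$ for $I=I^j_k$. Then $\phi(x+y)\geq\phi(x)/4$ for $|y|\leq1$, and
\begin{equation}\label{eq:size}
|\psi_I|\leq C2^{j/2}\phi_I,\qquad \sum_{I\in\D^j}\phi_I\leq C,\qquad 2^j\sum_{I\in\D^j}\phi_I(x)\phi_I(y)\leq C\Phi_j(x-y).
\end{equation}
For smooth $\psi$, these bounds and their analogues for $\psi'$ show that the H\"ormander integral of the kernel of $T_t$, for an increment $d$, is at most $C|t|_\infty\sum_j\min\{2^jd,(2^jd)^{-\varepsilon}\}\leq C|t|_\infty$. This is what \eqref{eq:CZ} requires; see \cite{Ste93}.

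We measure the size of a symbol at scale $j$ near $x$ by
\begin{equation*}
\beta_j(x)=\beta_j(t;x)=\Bigl(\sum_{I\in\D^j}t_I^2\phi_I(x)\Bigr)^{1/2}.
\end{equation*}
For every $\mathcal{A}\subset\D^j$, the Cauchy--Schwarz inequality and \eqref{eq:size} give
\begin{equation}\label{eq:point}
\begin{split}
\sum_{I\in\mathcal{A}}|t_I\ip{f}{\psi_I}\psi_I(x)|
&\leq C\beta_j(x)\Bigl(\sum_{I\in\mathcal{A}}\phi_I(x)\,2^j\!\int f^2\phi_I\Bigr)^{1/2}\\
&\leq C\beta_j(x)\bigl(\Phi_j*f^2(x)\bigr)^{1/2}.
\end{split}
\end{equation}
For $q\geq4$, an integer $R\geq0$ and $Q\in\D^i$, define
\begin{equation*}
B_{q,R}(t;Q)=\Bigl(\frac1{|Q|}\int_Q\Bigl(\sum_{j\geq i+R}\beta_j\Bigr)^q\Bigr)^{1/q},\qquad B_{q,R}(t)=\sup_{Q\in\D}B_{q,R}(t;Q),
\end{equation*}
and write $B_q=B_{q,0}$. These are seminorms in $t$, and they increase with $q$. Since $\phi_I\geq1/4$ on $I$, we have $|t|_\infty\leq2B_q(t)$.

\begin{lemma}\label{lem:B}
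For every symbol, $B_{q,R}(t)\leq C\sqrt q\,2^{-R/q}|t|_2$.
\end{lemma}
\begin{proof}
Let $t^j$ be the restriction of $t$ to $\D^j$. We have $\beta_j\leq|t^j|_2$ and $\int\beta_j^2\leq C2^{-j}|t^j|_2^2$. Hence $\int\beta_j^q\leq C2^{-j}|t^j|_2^q$, and for $Q\in\D^i$
\begin{equation*}
B_{q,R}(t;Q)\leq C\sum_{j\geq i+R}2^{-(j-i)/q}|t^j|_2\leq C2^{-R/q}(1-4^{-1/q})^{-1/2}|t|_2.\qedhere
\end{equation*}
\end{proof}

Let $M$ be the uncentered Hardy--Littlewood maximal operator, and let $\X_E$ be the indicator function of $E$. Recall that $\Phi_j*\X_E\leq CM\X_E$ everywhere, and that $\{M\X_E>\lambda\}$ is an open set of measure at most $2|E|/\lambda$.

\begin{lemma}\label{lem:density}
Let $q\geq4$, $0<\theta\leq1$ and $|E|<\infty$. Then
\begin{equation}\label{eq:density}
\Bigl\|\sum_j\beta_j\min\{\theta,\Phi_j*\X_E\}^{1/2}\Bigr\|_q\leq C\theta^{1/4}B_q(t)|E|^{1/q}.
\end{equation}
Moreover, if $|f|\leq\X_E$ and $4/3\leq s\leq q$, then
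\begin{equation}\label{eq:restricted}
\|T_tf\|_s\leq CB_q(t)|E|^{1/s}.
\end{equation}
\end{lemma}
\begin{proof}
If $\Phi_j*\X_E(x)>\lambda$, then $\Phi_j*\X_E>\lambda/4$ on the interval of $\D^j$ that contains $x$. So this interval lies in $\{M\X_E>c\lambda\}$. Splitting that set into maximal dyadic intervals, we get
\begin{equation*}
\Bigl\|\sum_j\beta_j\X_{\{\Phi_j*\X_E>\lambda\}}\Bigr\|_q\leq B_q(t)(C|E|/\lambda)^{1/q}\leq C\lambda^{-1/4}B_q(t)|E|^{1/q}
\end{equation*}
for $\lambda\leq1$. Integration over $(0,\theta)$ against $d\lambda/(2\sqrt\lambda)$ gives \eqref{eq:density}. For $s\geq4$, \eqref{eq:restricted} follows from \eqref{eq:point} and from \eqref{eq:density} with $\theta=1$ and $s$ in place of $q$. For $4/3\leq s\leq4$ it follows from \eqref{eq:CZ}.
\end{proof}

\section{The localization of the $L^p$ norm of $T_t$}\label{sec:local}

For $Q\in\D$ let $3Q$ be the union of $Q$ and its two dyadic neighbors of the same length. For $R\geq1$ define the \emph{window}
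\begin{equation*}
W_R(Q)=\{I\in\D: I\subset3Q,\ 4^{-R}|Q|<|I|\leq|Q|\}.
\end{equation*}
It is made of three affine copies of $\mathcal{T}_{2R}$. Two windows with the same $R$ correspond under an affine change of variable, and this change preserves the norms of the operators $T_t$. Write $t|W$ for the restriction of $t$ to $W$, and put
\begin{equation*}
\Lambda_{p,R}(t)=\max_{Q\in\D}\opn{T_{t|W_R(Q)}}{p}.
\end{equation*}
We begin with bounded functions.

\begin{lemma}\label{lem:split}
Let $2\leq p<\infty$, $q=2p$ and $2^{-R}\leq\theta<1$. If $|f|\leq\X_E$ and $|E|<\infty$, then $T_tf=F+H$, where
\begin{equation*}
\|F\|_p\leq\Lambda_{p,R}(t)\|f\|_p,\qquad
\|H\|_q\leq C\bigl(\theta^{1/4}B_q(t)+\theta^{-1/4}B_{q,R}(t)\bigr)|E|^{1/q}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $K$ run over the connected components of $U=\{M\X_E>\theta\}$. Define $i=i(K)$ by $2^{-i-1}<|K|\leq2^{-i}$, choose $Q_K\in\D^{i-R}$ meeting $K$, and put $W_K=W_R(Q_K)$. Let
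\begin{equation*}
F=\sum_K\X_K\,T_{t|W_K}(f\X_K),\qquad H=T_tf-F.
\end{equation*}
The bound for $F$ holds because the $K$ are disjoint. We claim that
\begin{equation}\label{eq:H}
|H|\leq C\sum_j\beta_j\min\{\theta,\Phi_j*\X_E\}^{1/2}+C\sum_K\X_K\sum_{j\geq i(K)+R}\beta_j .
\end{equation}
Outside $U$ we have $H=T_tf$ and $\Phi_j*\X_E\leq C\theta$, so that \eqref{eq:H} follows from \eqref{eq:point}. For $x\in K$,
\begin{equation*}
H(x)=T_t(f\X_{\mathbb{R}\setminus K})(x)+\sum_{I\notin W_K}t_I\ip{f\X_K}{\psi_I}\psi_I(x).
\end{equation*}
The endpoints $z_\pm$ of $K$ are not in $U$, and every point outside $K$ is closer to one of them than to $x$. Therefore
\begin{equation*}
\Phi_j*\X_{E\setminus K}(x)\leq\Phi_j*\X_E(z_-)+\Phi_j*\X_E(z_+)\leq C\theta.
\end{equation*}
By \eqref{eq:point}, the term $T_t(f\X_{\mathbb{R}\setminus K})(x)$ is bounded by the first sum in \eqref{eq:H}.

Next let $I\in\D^j\setminus W_K$ with $j<i+R$. If $j<i-R$, then $2^j\int_K\phi_I\leq2^j|K|\leq2^{-R}$. Otherwise $I$ is disjoint from $3Q_K$, so its distance to $K$ is at least $|Q_K|/2$, and $2^j\int_K\phi_I\leq2|K|/|Q_K|\leq2^{1-R}$. In both cases $2^j\int_K\phi_I\leq2\theta$. The two inequalities in \eqref{eq:point} now show that the contribution of these $I$ is also bounded by the first sum in \eqref{eq:H}. Each remaining scale $j\geq i+R$ contributes at most $C\beta_j(x)$, and the claim is proved.

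The first sum in \eqref{eq:H} is estimated by Lemma~\ref{lem:density}. Each $K$ is covered by two intervals of $\D^{i(K)}$ of total length at most $4|K|$. So the $L^q$ norm of the second sum is at most $CB_{q,R}(t)(4|U|)^{1/q}\leq C\theta^{-1/4}B_{q,R}(t)|E|^{1/q}$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $2\leq p<\infty$ and let $t$ be a symbol. Then
\begin{enumerate}[(a)]
\item $\opn{T_t}{p}\leq CB_{2p}(t)$;
\item for all integers $L\geq1$ and $R\geq8L$,
\begin{equation*}
\opn{T_t}{p}\leq\Lambda_{p,R}(t)+\frac CL\,B_{2p}(t)+C8^LB_{2p,R}(t).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $q=2p$ and $B=B_q(t)$. Take simple functions with $\|f\|_p=\|h\|_{p'}=1$. Let $f_k$ be the restriction of $f$ to $\{2^{k-1}<|f|\leq2^k\}$, and let $h_l$ be the restriction of $h$ to $\{2^{l-1}<|h|^{p'-1}\leq2^l\}$. Write $u_k=\|f_k\|_p^p$ and $v_l=\|h_l\|_{p'}^{p'}$.

Let $s$ be $2p$ or $2p/3$, so that $4/3\leq s\leq q$ and $1-p/s=\pm1/2$. The support of $f_k$ has measure at most $2^{-(k-1)p}u_k$, and \eqref{eq:restricted} gives
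\begin{equation*}
\|T_tf_k\|_s\leq CB\,2^{k(1-p/s)}u_k^{1/s}.
\end{equation*}
From the identity
\begin{equation}\label{eq:hpower}
|h|=|h|^{p'/s'}\bigl(|h|^{p'-1}\bigr)^{p/s-1},
\end{equation}
valid where $h\neq0$, we get $\|h_l\|_{s'}\leq C2^{-l(1-p/s)}v_l^{1/s'}$. Choosing $s=2p$ when $k\leq l$ and $s=2p/3$ when $k>l$, we obtain
\begin{equation}\label{eq:offdiag}
|\ip{T_tf_k}{h_l}|\leq CB\,2^{-|k-l|/2}(u_k+v_l).
\end{equation}
Summation over $k$ and $l$ proves (a).

There are $L$ partitions of $\mathbb{Z}$ into blocks of $L$ consecutive integers, and at most $|k-l|$ of them separate $k$ from $l$. By \eqref{eq:offdiag}, for one of these partitions the separated pairs contribute at most $CB/L$ to $\ip{T_tf}{h}$. For a block $J=\{m-L+1,\dots,m\}$ of that partition, let $f_J$, $h_J$, $u_J$, $v_J$ be the sums of $f_k$, $h_k$, $u_k$, $v_k$ over $k\in J$. Then $|f_J|\leq2^m\X_E$ for a set $E$ with $|E|\leq2^{-(m-L)p}u_J$. Using \eqref{eq:hpower} with $s=q$, we have
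\begin{equation*}
|E|^{1/q}\leq2^{-(m-L)/2}u_J^{1/q},\qquad \|h_J\|_{q'}\leq2^{-(m-L)/2}v_J^{1/q'}.
\end{equation*}
Lemma~\ref{lem:split}, applied to $2^{-m}f_J$ with $\theta=2^{-8L}$, yields
\begin{equation*}
|\ip{T_tf_J}{h_J}|\leq\Lambda_{p,R}(t)\,u_J^{1/p}v_J^{1/p'}+C2^L\bigl(4^{-L}B+4^LB_{q,R}(t)\bigr)u_J^{1/q}v_J^{1/q'}.
\end{equation*}
Since $\sum_Ju_J=\sum_Jv_J=1$, (b) follows by H\"older's inequality.
\end{proof}

For symbols supported in $\Tn$ only about $2^n$ intervals $Q$ have to be considered.

\begin{lemma}\label{lem:count}
Let $\mathcal{Q}$ be the family of all $Q\in\D^i$, $-2R\leq i<n$, such that $3Q$ meets $[0,1)$. It has at most $3\cdot2^n+6R$ elements. If $t$ is supported in $\Tn$, the suprema that define $\Lambda_{p,R}(t)$ and $B_{q,r}(t)$, $0\leq r\leq R$, may be restricted to $\mathcal{Q}$.
\end{lemma}
\begin{proof}
The count is immediate, and no other window meets $\Tn$. Consider $B_{q,r}(t;Q)$ with $Q\in\D^i$. It vanishes if $i\geq n$. If $i<-2R$, its $q$th power is the average of the corresponding quantities over the subintervals of $Q$ in $\D^{-2R}$. Finally, each $\beta_j$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[1,\infty)$. So we may translate $Q$ towards $[0,1)$ until $3Q$ meets it.
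\end{proof}

\section{The constant $\kappa_p$ for large $p$}\label{sec:kappa}

Set
\begin{equation*}
s_j(f,x)=\Bigl(\sum_{I\in\D^j}\ip{f}{\psi_I}^2\psi_I(x)^2\Bigr)^{1/2},\qquad
\Gamma_m=\sup_{\|f\|_\infty\leq1,\ x\in\mathbb{R}}\ \sum_{j=0}^{m-1}s_j(f,x)^2.
\end{equation*}
By \eqref{eq:size}, $s_j(f,x)\leq C\Phi_j*|f|(x)$. By dilation, any $m$ consecutive scales give the same supremum $\Gamma_m$. Hence $\Gamma_m$ is finite and subadditive, and we may define $\gamma=\gamma(\psi)\geq0$ by
\begin{equation*}
\gamma^2=\lim_{m\to\infty}\frac{\Gamma_m}{m}.
\end{equation*}

\begin{theorem}\label{thm:kappa}
We have $c\sqrt{p^*}\leq\kappa_p\leq C\sqrt{p^*}$ for $1<p<\infty$. Moreover $\gamma>0$ and
\begin{equation*}
\lim_{p\to\infty}\frac{\kappa_p}{\sqrt p}=\frac{\gamma}{\sqrt{2\log2}}.
\end{equation*}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:local}(a) and Lemma~\ref{lem:B} give $\kappa_p\leq C\sqrt{p^*}$. Since $\kappa_p\geq1$, the bound $\kappa_p\geq c\sqrt{p^*}$ will follow from the other two assertions.

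We first show that $\gamma>0$. Fix a bounded interval on which $|\psi|\geq c$. For every large $r$ it contains a point $x_0=k/(2^r-1)$ with $k\in\mathbb{Z}$. For $l\geq0$ the number $2^{rl}x_0-x_0$ is an integer, so there is $I_l\in\D^{rl}$ with
\begin{equation*}
\psi_{I_l}(y)=2^{rl/2}\psi\bigl(x_0+2^{rl}(y-x_0)\bigr).
\end{equation*}
The sets $A_l=\{y:2^{-r/2}<2^{rl}|y-x_0|\leq2^{r/2}\}$ are disjoint. If $r$ is large, $A_l$ carries at least three quarters of $\int|\psi_{I_l}|$. Let $f=\sum_l\X_{A_l}\sgn\psi_{I_l}$. Then $s_{rl}(f,x_0)\geq c\|\psi\|_1/2$ for every $l\geq0$, and so $\gamma>0$.

We turn to the upper limit. Fix $0<\eta<1$, put $b=1+\eta$, and choose $m$ with $\Gamma_m\leq b^2\gamma^2m$. Let $\|f\|_p\leq1$. The part of $f$ where $|f|>b$ has $L^1$ norm at most $b^{1-p}$. So for all large $p$, uniformly in $f$ and $x$,
\begin{equation*}
\Bigl(\sum_{j=0}^{m-1}s_j(f,x)^2\Bigr)^{1/2}\leq b\,\Gamma_m^{1/2}+C2^mb^{1-p}\leq b^3\gamma\sqrt m.
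\end{equation*}
By dilation, the sum of $s_j(f,x)^2$ over $i\leq j<i+m$ is at most $b^6\gamma^2m4^{i/p}$. Given $J\in\mathbb{Z}$, we add these bounds over $i=J-m,J-2m,\dots$ and use $4^{m/p}-1\geq(m/p)\log4$. This gives
\begin{equation*}
\Bigl(\sum_{j<J}s_j(f,x)^2\Bigr)^{1/2}\leq A\,2^{J/p},\qquad A=b^3\gamma\sqrt{p/\log4}.
\end{equation*}
Let $|t|_2\leq1$. By Cauchy--Schwarz, the scales $j<J$ contribute at most $A2^{J/p}$ to $|T_tf(x)|$. To the other scales we apply Chebyshev's inequality in $L^2$, with $|\ip{f}{\psi_I}|\leq C2^{j(1/p-1/2)}$ for $I\in\D^j$. With $t^j=t|\D^j$ we find
\begin{equation*}
2^J\bigl|\{|T_tf|>(A+1)2^{J/p}\}\bigr|\leq C\sum_{j\geq J}2^{-(j-J)(1-2/p)}|t^j|_2^2.
\end{equation*}
For $p\geq4$ the sum of the right hand side over $J\in\mathbb{Z}$ is at most $C$. Hence $\|T_tf\|_p^p\leq C(A+1)^p$, that is, $\kappa_p\leq C^{1/p}(A+1)$. Letting $p\to\infty$ and then $\eta\to0$ gives $\limsup\kappa_p/\sqrt p\leq\gamma/\sqrt{\log4}$.

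For the lower limit let $p\geq4$ and $\delta=(1+\eta)/p$, so that $\delta\leq1/2$. Let $\Sigma$ be the supremum of $\sum_{j<0}4^{\delta j}s_j(f,x)^2$ over $\|f\|_\infty\leq1$ and $x\in\mathbb{R}$. By dilation, $\sum_{j<J}4^{\delta(j-J)}s_j(f,x)^2\leq\Sigma$ for every $J$. Adding over $1\leq J\leq m+r$, we get $\Gamma_m\sum_{k=1}^r4^{-\delta k}\leq(m+r)\Sigma$. Letting $m\to\infty$ and then $r\to\infty$ gives $\Sigma\geq\gamma^2/(4^\delta-1)$. So there are $f_0$ and $x_0$ with $\|f_0\|_\infty\leq1$ and
\begin{equation}\label{eq:f0}
\Bigl(\sum_{j<0}4^{\delta j}s_j(f_0,x_0)^2\Bigr)^{1/2}\geq\gamma(4^\delta-1)^{-1/2}-1.
\end{equation}
Put $f(y)=f_0(y)(1+|y-x_0|)^{-\delta}$, so that $\|f\|_p^p\leq2/\eta$. For $j<0$,
\begin{equation*}
s_j(f-2^{\delta j}f_0,x_0)\leq C2^{\delta j}\int\phi(z)\bigl|(2^j+|z|)^{-\delta}-1\bigr|\,dz\leq C\delta2^{\delta j},
\end{equation*}
because $|u^{-\delta}-1|\leq\delta|\log u|\max\{1,u^{-1/2}\}$. The sum of these errors over $j<0$ is at most $C$.

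Let $h$ be the indicator function of the interval of $\D^0$ that contains $x_0$. For $I\in\D^j$ with $j<0$,
\begin{equation*}
|\ip{f}{\psi_I}|\,\bigl|\ip{h}{\psi_I}-\psi_I(x_0)\bigr|\leq C2^j\phi_I(x_0).
\end{equation*}
In the smooth case this follows from the bound on $\psi'$, and in the Haar case the left hand side vanishes. The sum of these errors is again at most $C$. From \eqref{eq:kappa} and \eqref{eq:f0} we conclude that
\begin{equation*}
\kappa_p\geq(\eta/2)^{1/p}\bigl(\gamma(4^\delta-1)^{-1/2}-C\bigr).
\end{equation*}
Thus $\liminf\kappa_p/\sqrt p\geq\gamma/\sqrt{(1+\eta)\log4}$, and it remains to let $\eta\to0$.
\end{proof}

\section{The almost sure growth of the norm of $G_n$}\label{sec:growth}

\begin{theorem}\label{thm:main}
Let $\psi$ be smooth or the Haar wavelet, and let the $g_I$ be independent standard Gaussian variables.
\begin{enumerate}[(a)]
\item For all $n\geq1$ and $1\leq p\leq\infty$,
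\begin{equation*}
c\sqrt{n\min\{n,p^*\}}\leq\E\opn{G_n}{p}\leq C\sqrt{n\min\{n,p^*\}}.
\end{equation*}
\item If $p^*\leq n$, then
\begin{equation*}
\Bigl|\E\opn{G_n}{p}-\kappa_p\sqrt{2n\log2}\Bigr|\leq\frac{C\sqrt{p^*n}}{\log(2n/p^*)}.
\end{equation*}
\item For every sequence $1<p_n<\infty$ with $p_n^*/n\to0$, almost surely
\begin{equation*}
\lim_{n\to\infty}\frac{\opn{G_n}{p_n}}{\kappa_{p_n}\sqrt{2n\log2}}=1.
\end{equation*}
If in addition $p_n^*\to\infty$, then $\opn{G_n}{p_n}\sim\gamma\sqrt{p_n^*n}$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard $g=(g_I)_{I\in\Tn}$ as a symbol. In the first three steps we assume $2\leq p\leq n$ and put $D=n/p$ and $q=2p$.

\emph{Step 1. Removal of the small coefficients.} Let $\tau=2\sqrt{\log D}$ and $\xi_I=\sgn(g_I)(|g_I|-\tau)_+$. By \eqref{eq:CZ},
\begin{equation}\label{eq:threshold}
\opn{G_n}{p}\leq Cp\tau+\opn{T_\xi}{p}.
\end{equation}
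The map $g\mapsto\xi$ is $1$-Lipschitz, and $\E\xi_I^2\leq e^{-\tau^2/2}=D^{-2}$. Fix $x$ and write $\beta_j=\beta_j(\xi;x)$. These variables are independent, each is a $1$-Lipschitz function of $g$, and $\E\beta_j^2\leq CD^{-2}$. Proposition~\ref{prop:gauss} gives $\E e^{2\beta_j}\leq C$, so that
\begin{equation*}
\E e^{\beta_j}\leq1+\E(\beta_je^{\beta_j})\leq1+C/D.
\end{equation*}
Hence $S=\sum_{j=0}^{n-1}\beta_j$ satisfies $\E e^S\leq e^{Cp}$. Since $S^q\leq q^qe^S$, we get $(\E S^q)^{1/q}\leq Cp$. By Jensen's inequality and Fubini's theorem, $\E B_{q,R}(\xi;Q)\leq Cp$ for all $Q$ and $R$. Proposition~\ref{prop:gauss} and Lemmas~\ref{lem:B} and~\ref{lem:count} now give
\begin{equation}\label{eq:EB}
\E B_{q,R}(\xi)\leq Cp+C2^{-R/q}\sqrt{pn},\qquad 0\leq R\leq n.
\end{equation}
Take $R=0$ and use \eqref{eq:threshold} and Theorem~\ref{thm:local}(a). As $p\tau\leq2\sqrt{pn}$, we obtain
\begin{equation}\label{eq:order}
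\E\opn{G_n}{p}\leq C\sqrt{pn},\qquad 2\leq p\leq n.
\end{equation}

\emph{Step 2. The upper bound in (b).} By \eqref{eq:order} and Theorem~\ref{thm:kappa}, we may assume in (b) that $D\geq2^{12}$. Set
\begin{equation*}
L=\Bigl\lfloor\frac{\log_2D}{12}\Bigr\rfloor,\qquad R=\lceil8Lp\rceil.
\end{equation*}
Then $8^L\leq D^{1/4}$, $2^{-R/q}\leq16^{-L}$ and $R\leq9Lp\leq n/4$. Conditioning on the $|g_I|$, the contraction principle gives $\E\Lambda_{p,R}(\xi)\leq\E\Lambda_{p,R}(g)$. For a single window $W$, the same principle and \eqref{eq:order} give
\begin{equation*}
\E\opn{T_{g|W}}{p}\leq3\,\E\opn{G_{2R}}{p}\leq Cp\sqrt L.
\end{equation*}
By the definition of $\kappa_p$, the norm $\opn{T_{g|W}}{p}$ is a $\kappa_p$-Lipschitz function of $g$. So Proposition~\ref{prop:gauss} and Lemma~\ref{lem:count} yield
\begin{equation*}
\E\Lambda_{p,R}(\xi)\leq Cp\sqrt L+\kappa_p\sqrt{2\log(C2^n)}\leq\kappa_p\sqrt{2n\log2}+Cp\sqrt L.
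\end{equation*}
We combine this with \eqref{eq:threshold}, \eqref{eq:EB} and Theorem~\ref{thm:local}(b), and get
\begin{equation*}
\E\opn{G_n}{p}\leq\kappa_p\sqrt{2n\log2}+Cp\bigl(\tau+\sqrt L+8^L\bigr)+C\sqrt{pn}\bigl(L^{-1}+2^{-L}\bigr).
\end{equation*}
The middle term is at most $CD^{-1/4}\sqrt{pn}$, and the upper bound follows.

\emph{Step 3. The lower bound in (b).} Keep $L$ and $R$. Choose $t$ with $|t|_2\leq1$ and $\opn{T_t}{p}\geq\kappa_p-1/L$. By Theorem~\ref{thm:local}(b) and Lemma~\ref{lem:B}, there are a window $W$ and functions with $\|f\|_p=\|h\|_{p'}=1$ such that $\ip{T_{t|W}f}{h}\geq\kappa_p-C\sqrt p/L$. By Cauchy--Schwarz,
\begin{equation*}
\kappa_p-\frac{C\sqrt p}{L}\leq\sigma:=\Bigl(\sum_{I\in W}\ip{f}{\psi_I}^2\ip{h}{\psi_I}^2\Bigr)^{1/2}\leq\kappa_p.
\end{equation*}
The tree $\Tn$ contains $N=\lfloor2^{n-2R}/3\rfloor$ disjoint windows $W_1,\dots,W_N$ of the form $W_R(Q)$ with $Q\in\D^{n-2R}$. Transporting $f$ and $h$ to each of them, we find independent centered Gaussian variables $X_k$ of variance $\sigma^2$ with $\opn{T_{g|W_k}}{p}\geq X_k$.

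Multiply the restrictions of $g$ to $W_1,\dots,W_N$, and to the rest of $\Tn$, by $N+1$ independent random signs. The law of $G_n$ does not change. For fixed $g$, Jensen's inequality shows that the average of the norm over these signs is at least $\opn{T_{g|W_k}}{p}$ for every $k$. Therefore
\begin{equation*}
\E\opn{G_n}{p}\geq\E\max_kX_k\geq\sigma\bigl(\sqrt{2\log N}-C\bigr)\geq\sigma\sqrt{2n\log2}-C\sqrt p\,\bigl(1+R/\sqrt n\bigr).
\end{equation*}
The last term is at most $C\sqrt{pn}\,(D^{-1/2}+L/D)$, and (b) is proved.

\emph{Step 4. Proof of (a) and (c).} By \eqref{eq:point}, $\opn{G_n}{\infty}\leq C\sup_x\sum_j\beta_j(g;x)$. The supremum may be restricted to $[0,1]$ and then, at the cost of a factor $2$, to the points $k2^{-n}$, $0\leq k\leq2^n$. At each point the sum has mean at most $Cn$ and is $\sqrt n$-Lipschitz in $g$. Thus $\E\opn{G_n}{\infty}\leq Cn$. Together with \eqref{eq:order} and the monotonicity in $p^*$, this gives the upper bound in (a).

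By (b) and Theorem~\ref{thm:kappa}, there is a constant $D_0$ such that the lower bound in (a) holds for $2\leq p\leq n/D_0$. If $n\geq2D_0$, it extends to larger $p$ by monotonicity. If $n<2D_0$, it follows from $\opn{G_n}{p}\geq|g_{[0,1)}|$.

Finally, $\opn{G_n}{p}$ is $\kappa_p$-Lipschitz in $g$, so that
\begin{equation}\label{eq:normsubg}
\opn{G_n}{p}\in\mathscr{G}(\kappa_p^2).
\end{equation}
It deviates from its mean by more than $\eta\kappa_p\sqrt n$ with probability at most $2e^{-\eta^2n/2}$. Now (c) follows from (b), Theorem~\ref{thm:kappa} and the Borel--Cantelli lemma.
\end{proof}

By (a) and Theorem~\ref{thm:kappa}, formula \eqref{eq:law} is false when $p^*$ exceeds a large multiple of $n$.

\section{The transition in $p$. The case of the Haar wavelet}\label{sec:Haar}

For fixed $1<p<\infty$, Theorem~\ref{thm:main} says that $\opn{G_n}{p}/\opn{G_n}{2}\to\kappa_p$ almost surely. A symbol with a single entry shows that $\kappa_p\geq\|\psi\|_p\|\psi\|_{p'}\geq1$. When $p\neq2$, equality in H\"older's inequality forces $|\psi|$ to be constant on $\{\psi\neq0\}$. Hence $\kappa_p>1$ for every smooth wavelet and every $p\neq2$.

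\begin{theorem}\label{thm:Haar}
Let $\psi$ be the Haar wavelet.
\begin{enumerate}[(a)]
\item There is $p_c\in[4,5)$ such that $\kappa_p=1$ for $p^*\leq p_c$ and $\kappa_p>1$ for $p^*>p_c$.
\item We have $\gamma=2/3$. So, if $p_n^*\to\infty$ and $p_n^*/n\to0$, then $\opn{G_n}{p_n}\sim\frac23\sqrt{p_n^*n}$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\|\psi_I\|_1\|\psi_I\|_\infty=1$, we have $\opn{T_t}{\infty}\leq|t|_1$. Also $\opn{T_t}{2}=|t|_\infty$, and both statements hold for complex symbols. Complex interpolation of the bilinear map $(t,f)\mapsto T_tf$ (see \cite[Theorem~4.4.1]{BL76}) gives
\begin{equation}\label{eq:interp}
\opn{T_t}{p}\leq|t|_r,\qquad \frac1r=\Bigl|1-\frac2p\Bigr|.
\end{equation}
In particular $\kappa_4=1$. The function $\log\kappa_p$ is finite and convex in $1/p\in(0,1)$, hence continuous, and it is nondecreasing in $p^*$. To prove (a) it remains to show that $\kappa_5>1$.

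Let $h=\X_{[0,1)}$. Let $f$ be equal to $20$ on $[0,1)$, take the values
\begin{equation*}
-20,\quad 14,\quad -13,\quad 9,\quad -7,\quad 6,\quad -4
\end{equation*}
on $[2^k,2^{k+1})$ for $k=0,\dots,6$, and vanish elsewhere. The averages of $f$ over $[0,2^k)$, $k=0,\dots,7$, are $20,0,7,-3,3,-2,2,-1$. For $I=[0,2^{k+1})$, the product $\ip{f}{\psi_I}\ip{h}{\psi_I}$ is the difference of the averages over $[0,2^k)$ and $[0,2^{k+1})$. Therefore
\begin{equation*}
\sum_I\ip{f}{\psi_I}^2\ip{h}{\psi_I}^2\geq20^2+7^2+10^2+6^2+5^2+4^2+3^2=635.
\end{equation*}
On the other hand, $\|f\|_5^5=10\,016\,492<25\cdot635^2<635^{5/2}$. So $\kappa_5>1$ by \eqref{eq:kappa}.

To prove (b), let $\|f\|_\infty\leq1$, and let $F_j$ be the average of $f$ over the interval of $\D^j$ that contains $x$. Then $s_j(f,x)=|F_{j+1}-F_j|$. The number $2F_j-F_{j+1}$ is the average of $f$ over the half of that interval which does not contain $x$. Hence
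\begin{equation*}
1\geq(2F_j-F_{j+1})^2=\tfrac94(F_j-F_{j+1})^2+\tfrac14(F_j+F_{j+1})^2+\tfrac32(F_j^2-F_{j+1}^2).
\end{equation*}
Summation over $0\leq j<m$ gives $\Gamma_m\leq\frac49(m+\frac32)$. Conversely, take $x=0$ and $f=(-1)^j$ on $[2^{-j-1},2^{-j})$ for $j\geq0$. Then $F_j=(-1)^j/3$, and so $\Gamma_m\geq\frac49m$.
\end{proof}

\section{Concentration and non-Gaussian coefficients}\label{sec:conc}

For a sequence of random variables $\{a_I:I\in\D\}$, write
\begin{equation*}
A_nf=\sum_{I\in\Tn}a_I(\omega)\ip{f}{\psi_I}\psi_I.
\end{equation*}
Here $\psi$ is again smooth or the Haar wavelet. The next result applies in particular to the coefficients considered in \cite{AG21}. It shows that Gaussian coefficients are asymptotically extremal in $\mathscr{G}(\nu)$.

\begin{theorem}\label{thm:subg}
Let the $a_I$ be independent, with $a_I\in\mathscr{G}(\nu)$ and $|\E a_I|\leq\mu$ for all $I$. Then for $1<p<\infty$ and $u>0$,
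\begin{equation*}
\Prob\bigl\{\opn{A_n}{p}>\sqrt\nu\,\E\opn{G_n}{p}+C(\mu+\sqrt\nu)p^*+u\bigr\}\leq e^{-u^2/(2\nu\kappa_p^2)}.
\end{equation*}
In particular, if $p_n^*/n\to0$, then almost surely
\begin{equation*}
\limsup_{n\to\infty}\frac{\opn{A_n}{p_n}}{\kappa_{p_n}\sqrt{2\nu n\log2}}\leq1.
\end{equation*}
\end{theorem}
\begin{proof}
We may take $\nu=1$. For $X=a_I-\E a_I$ put $Y=\sgn(X)(|X|-3)_+$ and $z_I=Y-\E Y$. Then $\E|Y|\leq2\int_3^\infty e^{-y^2/2}dy<0.01$, and $|a_I-z_I|\leq\mu+4$. Let $z=(z_I)_{I\in\Tn}$. By \eqref{eq:CZ},
\begin{equation*}
\opn{A_n}{p}\leq\opn{T_z}{p}+C(\mu+1)p^*.
\end{equation*}
We claim that $\E(\pm z_I-x)_+\leq\E(g_I-x)_+$ for all $x\geq0$. For $x\leq1$ the left hand side is less than $0.02$, while $\E(g_I-1)_+>0.08$. For $x\geq1$ it suffices to integrate over $y\geq x$ the inequalities
\begin{equation*}
\Prob\{\pm z_I>y\}\leq\Prob\{\pm X>y+2\}\leq e^{-(y+2)^2/2}\leq\Prob\{y<g_I<y+1\}.
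\end{equation*}
A convex function $F$ on $\mathbb{R}$ is an affine function plus a positive mixture of the functions $y\mapsto(\pm y-x)_+$, $x\geq0$. Since $\E z_I=0$, the claim gives $\E F(z_I)\leq\E F(g_I)$. We replace the coordinates one at a time and use \eqref{eq:normsubg}. For $\lambda>0$ this yields
\begin{equation*}
\E e^{\lambda\opn{T_z}{p}}\leq\E e^{\lambda\opn{G_n}{p}}\leq\exp\bigl(\lambda\E\opn{G_n}{p}+\lambda^2\kappa_p^2/2\bigr).
\end{equation*}
Markov's inequality with $\lambda=u/\kappa_p^2$ proves the tail bound. The last assertion follows from Theorem~\ref{thm:main}(b) and the Borel--Cantelli lemma, because $p_n^*=o(\kappa_{p_n}\sqrt n)$.
\end{proof}

For other tails the Euclidean ball in \eqref{eq:kappa} has to be replaced. For $0<\alpha<\infty$ set
\begin{equation*}
\kappa_{p,\alpha}=\sup\Bigl\{\opn{T_t}{p}:\sum_I|t_I|^\alpha\leq1\Bigr\}.
\end{equation*}

\begin{theorem}\label{thm:weibull}
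Fix $1<p<\infty$ and $0<\alpha<\infty$. Let the $a_I$ be independent and identically distributed. Assume that $\log\Prob\{a_I>y\}$ and $\log\Prob\{a_I<-y\}$ are both asymptotic to $-y^\alpha$ as $y\to\infty$. Then almost surely
\begin{equation*}
\lim_{n\to\infty}\frac{\opn{A_n}{p}}{(n\log2)^{1/\alpha}}=\kappa_{p,\alpha}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $p\geq2$ and $q=2p$. In this proof the constants may also depend on $p$ and $\alpha$. Define the symbol $b$ by $b_I=a_I(n\log2)^{-1/\alpha}$ for $I\in\Tn$.

Let $f$ and $h$ be finite combinations of wavelets with $\|f\|_p=\|h\|_{p'}=1$. Put $u_I=\ip{f}{\psi_I}\ip{h}{\psi_I}$, and let $\mathcal{S}$ be the support of $u$. Let $t$ be supported in $\mathcal{S}$, with $t_Iu_I>0$ on $\mathcal{S}$ and $\rho=\sum_I|t_I|^\alpha<1$. Since the wavelets span dense subspaces of $L^p$ and $L^{p'}$, the supremum of the sums $\sum_It_Iu_I$ so obtained is $\kappa_{p,\alpha}$. The set $\mathcal{S}$ lies in some window $W_R(Q)$, so for large $n$ the tree $\Tn$ contains $\lfloor2^{n-2R}/3\rfloor$ disjoint affine copies of it. On a given copy, the event that $b_I/t_I\geq1$ at all corresponding positions has probability $2^{-n(\rho+o(1))}$, and it implies $\opn{T_b}{p}\geq\sum_It_Iu_I$. These events are independent and $\rho<1$, so the probability that none occurs is summable in $n$. This proves the lower bound.

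For the upper bound fix $0<\eta<1$, $L\geq1$ and $R=\lceil8Lp\rceil$. A window has a fixed number of elements, and $\E e^{\lambda|a_I|^\alpha}<\infty$ for $\lambda<1$. Choose such a $\lambda$ with $\lambda(1+\eta)>1$. By Markov's inequality and Lemma~\ref{lem:count}, almost surely for large $n$ every window $W$ satisfies $\sum_{I\in W}|b_I|^\alpha\leq1+\eta$. Let $\xi_I=b_I$ if $|b_I|>\eta$, and $\xi_I=0$ otherwise. Then
\begin{equation*}
\opn{T_{b-\xi}}{p}\leq C\eta,\qquad |\xi|_\infty\leq C,\qquad \Lambda_{p,R}(\xi)\leq(1+\eta)^{1/\alpha}\kappa_{p,\alpha}.
\end{equation*}
With $\delta=\eta^\alpha/4$ we have $\Prob\{\xi_I\neq0\}\leq4^{-\delta n}$ for large $n$. For $Q\in\mathcal{Q}\cap\D^i$ and $\max\{i,0\}\leq j<n$, put
\begin{equation*}
Z=\sum_{I\in\D^j}w_I\X_{\{\xi_I\neq0\}},\qquad w_I=\frac{\int_Q\phi_I}{\int_{\mathbb{R}}\phi_I}.
\end{equation*}
This is a sum of independent variables with values in $[0,1]$, and $\E Z\leq C2^{j-i}4^{-\delta n}$. We use Chernoff's bound $\Prob\{Z\geq y\}\leq(e\E Z/y)^y$ with $y=3/\delta+2^{j-i-\delta n}$. For large $n$ it gives $\Prob\{Z\geq y\}\leq C_\eta8^{-n}$. There are $O(n2^n)$ pairs $(Q,j)$, and $\beta_j(\xi;\cdot)\leq C$. So almost surely, for large $n$ and all these pairs,
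\begin{equation*}
\frac1{|Q|}\int_Q\beta_j(\xi;x)^q\,dx\leq C2^{i-j}Z\leq C_\eta\bigl(2^{i-j}+2^{-\delta n}\bigr).
\end{equation*}
It follows that $B_{q,r}(\xi)\leq C_\eta(2^{-r/q}+n2^{-\delta n/q})$ for $0\leq r\leq R$, with $C_\eta$ independent of $L$. By Theorem~\ref{thm:local}(b), almost surely
\begin{equation*}
\limsup_{n\to\infty}\opn{T_b}{p}\leq C\eta+(1+\eta)^{1/\alpha}\kappa_{p,\alpha}+C_\eta/L.
\end{equation*}
We let $L\to\infty$ and then $\eta\to0$.
\end{proof}

For the Haar wavelet, \eqref{eq:interp} shows that $\kappa_{p,\alpha}=1$ whenever $\alpha|1-2/p|\leq1$. Since $|t|_\alpha\to|t|_\infty$ for every symbol, $\kappa_{p,\alpha}$ increases to Burkholder's constant $p^*-1$ as $\alpha\to\infty$. This is the limit for random signs mentioned in the introduction.

\end{document}
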